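\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathbf{Rev}}
\newcommand{\reg}{\mathbf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Cube-Root Law for Learning Anonymous Reserve Prices\\ from Patient Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller runs $T$ second price auctions and learns an anonymous reserve price from past bids. Bidders are perfectly patient, each takes part in at most $\tau$ auctions, and the seller cannot tell them apart. We ask how much revenue their bid shading must cost. We give a mechanism that smooths training bids on the quantile scale of the current reserve distribution. It makes misreports larger than a chosen tolerance $\gamma$ dominated and has regret $\tilde O(\gamma T+\sqrt{\tau T/\gamma})$. The best tolerance gives $O(\tau^{1/3}T^{2/3}\log(2T/\tau))$, improving the known $\tilde O(\tau^{1/4}T^{3/4})$. The guarantee holds for arbitrary values with one bidder per auction. With several bidders it holds if second-highest values are stationary, auction outcomes are disclosed only at the end, and the seller may throttle at random.

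We prove two matching lower bounds. First, the tradeoff $\sqrt{\tau T/\gamma}$ between regret and shading is optimal up to logarithmic factors. Second, under a suitable prior, every policy has worst-case regret $\Omega(\tau^{1/3}T^{2/3})$ in every Bayes--Nash equilibrium. This second bound assumes $C\ln T\le\tau\le T/C$ for a constant $C$ and at most $(T/\tau)^{4/3}$ preset update times; the latter is no restriction when $\tau\le T^{1/4}$. Personalized reserves achieve $\tilde O(\sqrt{\tau T})$ on the same instances, so anonymity changes the exponent of the regret.
\end{abstract}

\section{Introduction}

Sellers in online advertising fit their reserve prices to past bids. A bidder who expects to return then has a reason to shade: she gives up a little today to face a lower reserve tomorrow. With personalized reserves the seller can remove this incentive by pricing each bidder from the bids of the others \citep{KN21}. An anonymous reserve leaves no such option, because whatever the seller learns from a bid is also used against the bidder who placed it.

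\citet{FL21} propose to control this effect with noise. They start from the clearing price of \citet{SLP19} and perturb either the price or the bids used to train it. For both mechanisms they bound the lost revenue and compute a local measure of the incentive to shade. Their work raises two questions. What is the best tradeoff between revenue and shading that \emph{any} anonymous reserve policy can reach? And how much revenue is lost once bidders act on the incentive that remains?

We study these questions in the large market model of \citet{LHW18}. There are $T$ auctions, values lie in $[0,1]$, and each bidder takes part in at most $\tau$ auctions. We call $s=\tau/T$ the \emph{share} of a bidder. Some such limit is needed, since nothing can be learned from a single patient buyer \citep{ARS13}. Regret is measured against the best fixed reserve under truthful bidding. Under the conditions below, we find that the optimal regret per auction is $s^{1/3}$, up to one logarithmic factor.

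\textbf{Our Contributions.}
We propose the \emph{Quantile Smoothing} (QS) mechanism. Under QS, misreporting by more than a chosen tolerance $\gamma$ is dominated, even if the other bidders react to the published reserves (Theorem~\ref{thm:ic}). Against all remaining strategies its regret is $\tilde O(\gamma+\sqrt{s/\gamma})\,T$ (Theorem~\ref{thm:rev}). A suitable $\gamma$ gives $O(s^{1/3}\log(2/s))\,T$ (Corollary~\ref{cor:main}). With one bidder per auction the values may be arbitrary. With several bidders we assume that second-highest values are stationary and that outcomes are disclosed only at the end, and the mechanism occasionally drops bidders at random.

The main idea is to match the influence of a misreport to its cost. Moving a bid costs the bidder something only if the reserve falls between the old bid and the new one. QS adds noise to the bid's quantile in the reserve distribution, so the move changes the training data with a proportional probability. Noise of one fixed bandwidth would blur the data too much. We therefore draw the bandwidth at random and combine all scales into a nearly unbiased estimator.

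We then prove two lower bounds, both with one bidder per auction. For $\tau\ge2$ and $\gamma\le1/8$, any policy under which misreports beyond $\gamma$ never help has regret $\Omega(\min\{1,\sqrt{s/\gamma}\})\,T$, even on truthful i.i.d.\ bids (Theorem~\ref{thm:tradeoff}). The second bound places no incentive requirement on the policy. There is a prior under which every Bayes--Nash equilibrium has regret $\Omega(s^{1/3})\,T$ in some market in its support (Theorem~\ref{thm:eq}). It applies when $C\ln T\le\tau\le T/C$, to policies with at most $s^{-4/3}$ stages. This includes QS run with about $s^{-2/3}$ stages, and it includes all policies when $\tau\le T^{1/4}$. Personalized reserves lose only $\tilde O(\sqrt s)$ per auction on these markets (Proposition~\ref{prop:personal}).

\textbf{Related Work.}
The closest work is that of \citet{LHW18}. They combine a differentially private learner with uniform exploration to keep bids near values, and obtain regret $\tilde O(\tau^{1/4}T^{3/4})$ with one bidder per auction. Their result for several bidders needs many copies of the item. To our knowledge, no better bound was known for anonymous prices with continuous values, and no lower bound beyond the order $\sqrt{\tau T}$. We follow their plan of first confining the bids and then bounding the regret; see also \citet{ACKTM19}. Using privacy to limit incentives goes back to \citet{MT07}, and mixing in a strictly truthful mechanism to \citet{NST12}. \citet{HK24} obtain exact truthfulness with regret of order $\sqrt{\tau T}$ for discrete types, but their bound scales with the inverse of a penalty gap that vanishes for continuous values.

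Other papers study batch learning in large markets \citep{EMMZ18} or compare reserve policies through a local incentive metric \citep{DLMZ20,DLMZ21}. When bidders discount the future, the seller can simply delay its use of their bids \citep{ARS13,HLNW22}. Delay does not help against patient bidders.

We borrow several tools. Smoothing the training bids is the idea of \citet{FL21}. Our estimator is a randomized multilevel estimator in the sense of \citet{RG15}. Multiscale estimators have been used for pricing with limited feedback by \citet{CGGG17} and \citet{DLS26}; ours is built to limit the influence of a bid. For second-highest bids we use dyadic Laplace noise \citep{DNPR10,CSS11}. Our hard distributions, a flat revenue curve with a hidden bump, follow \citet{KL03}. Their seller sees only whether a price was accepted. Ours sees every bid, and the bump is hidden by incentives. The chain of beliefs in Theorem~\ref{thm:eq} is in the spirit of \citet{Rub89}.

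\section{Preliminaries}\label{sec:prelim}

One item is sold in each of $T$ rounds. A \emph{market} is a random process that generates, in each round, a finite set of participants, their values in $[0,1]$, and any private signals for the bidders. It does not depend on anyone's actions, and it may be deterministic. No bidder participates in more than $\tau$ rounds, where $\tau\le T$ is a positive integer known to the seller, and $s=\tau/T$. We write $v_t^{(1)}\ge v_t^{(2)}$ for the two highest values in round $t$, and $b_t^{(1)}\ge b_t^{(2)}$ for the two highest bids. Missing entries are $0$. Bids lie in $[0,1]$, and $x_+=\max\{x,0\}$.

A market has \emph{stationary competition} if, given everything the market generated before round $t$, the law of $v_t^{(2)}$ is always the same. This holds if value profiles are drawn afresh from a fixed distribution, with any correlation within a profile. It also holds, whatever the values, in every \emph{single-bidder market}, meaning a market with at most one participant per round.

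\subsection{Multi-stage Model for Anonymous Reserves}

The seller commits to a \emph{policy}. It sees the bids but not who placed them. In round $t$ it chooses a reserve $r_t\in[0,\infty]$ and an admission probability, using earlier bids and its own randomness. It collects all bids, admits each participant independently with that probability, and runs a second price auction with reserve $r_t$ among those admitted. Ties are broken at random. In a single-bidder market we treat non-admission as $r_t=\infty$.

The rounds are divided in advance into consecutive \emph{stages}. The reserves and admission probabilities of a stage may depend only on bids from earlier stages. A policy with $T$ stages is unrestricted.

The seller may send messages, either publicly or to the current participants. A \emph{strategy} determines a bidder's bids from her values and signals so far, the messages she has seen, and her own random seed. She maximizes her expected total utility, without discounting.

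Our mechanism announces the reserve after each round and tells each participant whether she was admitted. A lone participant therefore knows her outcome. With several participants, the winner and the price are not disclosed until the end. This rules out direct retaliation between rivals, an issue that is present even when the reserve is fixed. Our lower bounds allow any messages.

\subsection{Robustness and Regret}

The \emph{$\gamma$-clipped version} of a strategy computes the same bid and then submits the nearest point of $[v-\gamma,v+\gamma]$, where $v$ is the current value.

\begin{definition}[Robustness]
A policy is \emph{$\gamma$-robust} if, in every market and against all strategies of the other bidders, replacing a strategy by its $\gamma$-clipped version never lowers the bidder's expected utility. It is \emph{strictly} $\gamma$-robust if, in addition, her utility rises whenever the original strategy misreports by more than $\gamma$ with positive probability.
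\end{definition}

The revenue of reserve $r$ on the bid profile $b$, when all bidders are admitted, is
\begin{equation}\label{eq:rev}
\rev(r;b)=r\,\1\{b^{(1)}\ge r\}+(b^{(2)}-r)_+ .
\end{equation}

\begin{definition}[Regret]
For a given policy, market and strategy profile,
\[
\reg=\sup_{r\in[0,1]}\E\sum_{t=1}^T\rev(r;v_t)-\E[\text{total payments to the seller}].
\]
\end{definition}

When we speak of Bayes--Nash equilibrium, the market is drawn from a commonly known prior with finite support. Regret is still evaluated in each market separately.

\section{A Quantile Smoothing Approach}\label{sec:upper}

In this section we describe the QS mechanism and prove its guarantees. Fix a tolerance $\gamma\in(0,1]$ and set
\begin{equation}\label{eq:params}
M=1+\lceil\log_2(1/s)\rceil,\quad
\rho=\sqrt{\frac{M^3s}{\gamma}},\quad
\eps=\frac{\gamma}{8M\tau},\quad
\lambda=\frac{8M\tau}{\gamma\rho},\quad
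\eta=\frac{M}{4\rho T}.
\end{equation}
Let $K=2^{M-1}\ge1/s$ and $P=\{0,1/K,\dots,1-1/K\}$. The mechanism runs exponential weights over the reserves in $P$. It estimates the two terms of \eqref{eq:rev} separately.

\textbf{The highest bid.}
Let $p$ be the current distribution on $P$, let $H$ be its CDF, and let $b$ be the highest bid. The seller keeps only a random \emph{record} of $b$. For each $j\in\{0,\dots,M-1\}$, with probability $\eps2^{-j}$ the record is $(j,y)$, where
\[
y=H(b)+2^{-j}\xi,\qquad \xi\sim\mathtt{Unif}[0,1].
\]
With the remaining probability the record is empty. From the record the seller estimates whether reserve $r$ would have blocked the sale:
\[
e(r)=\frac{c_j2^j}{\eps}\,\1\{y<H(r)\le y+2^{-j}\},\qquad c_0=1,\quad c_j=\tfrac12\ \ (j\ge1).
\]
For an empty record, $e(r)=0$. We write $\ip{p}{g}=\sum_{r\in P}p(r)g(r)$.

\begin{proposition}\label{prop:record}
For every $p$ and $b$, the following hold.
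\begin{enumerate}[label=(\roman*)]
\item $0\le\E e(r)\le\1\{r>b\}$ for all $r\in P$, and $\sum_r p(r)\big(\1\{r>b\}-\E e(r)\big)\le1/K$.
\item $\E\ip{p}{e^2}\le M/\eps$.
\item The records of two bids $b,b'$ have total variation distance at most $\eps M\,|H(b)-H(b')|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For every $w\ge0$ we have
\begin{equation}\label{eq:mass}
p\{r>b:\ H(r)\le H(b)+w\}\le w.
\end{equation}
Indeed, if the set is nonempty and $r'$ is its largest element, then its mass is $H(r')-H(b)$.

Let $d=H(r)-H(b)\le1$ and $\omega_j(d)=\PP(2^{-j}\xi<d)=\min\{1,2^jd_+\}$. Level $0$ contributes $\omega_0(d)$ to $\E e(r)$. A uniform variable on $[0,2^{1-j}]$ is an equal mixture of $2^{-j}\xi$ and $2^{-j}\xi+2^{-j}$. Hence level $j\ge1$ contributes
\[
\tfrac12\big(\omega_j(d)-\omega_j(d-2^{-j})\big)=\omega_j(d)-\omega_{j-1}(d).
\]
The sum telescopes to $\E e(r)=\min\{1,Kd_+\}$. This equals $\1\{r>b\}$ unless $r>b$ and $d<1/K$, so (i) follows from \eqref{eq:mass}.

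At level $j$, $e(r)\ne0$ implies $H(b)<H(r)\le H(b)+2^{1-j}$. By \eqref{eq:mass}, level $j\ge1$ contributes at most $\frac14(2^j/\eps)2^{1-j}=1/(2\eps)$ to $\E\ip{p}{e^2}$. Level $0$ contributes at most $1/\eps$. This gives (ii).

Given level $j$, the two laws of $y$ are at distance at most $2^j|H(b)-H(b')|$. Multiplying by $\eps2^{-j}$ and summing over the $M$ levels gives (iii).
\end{proof}

\textbf{The second-highest bid.}
Divide the rounds into \emph{epochs} of lengths $\tau,2\tau,4\tau,\dots$, with the last one cut off at $T$. There are at most $M$ epochs, and they need not be aligned with the stages. Consider the dyadic subintervals $I$ of $[0,1]$ with lengths $1,1/2,\dots,1/K$. At the end of an epoch with $n$ rounds, the seller computes for each $I$
\begin{equation}\label{eq:sums}
S_I=Z_I+\sum_{t\text{ in the epoch}}\big|I\cap[0,b_t^{(2)}]\big|,
\end{equation}
where $|\cdot|$ is length and the $Z_I$ are fresh independent Laplace variables of scale $\lambda$. For $r\in P$, fix a partition of $[r,1]$ into at most $M$ such intervals. Throughout the next epoch, $\hat\psi_t(r)$ is the sum of $S_I/n$ over this partition, truncated to $[0,1]$. It estimates $\E(v^{(2)}_t-r)_+$. In the first epoch $\hat\psi_t=0$.

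\begin{algorithm}[ht]
\SetKwInOut{Initialize}{Initialize}
\Initialize{Tolerance $\gamma$, parameters \eqref{eq:params}, and any stages of length at most $M\tau/\gamma$.}
\For{each round $t$}{
Let $p_t(r)\propto\exp\big(-\eta\sum_u\hat\ell_u(r)\big)$ on $P$, summing over the rounds $u$ of earlier stages.

Collect the bids.

With probability $1-\rho$, draw $r_t\sim p_t$ and admit everyone. Otherwise run a \emph{test round}: draw $r_t\sim\mathtt{Unif}[0,1]$ and admit each participant with probability $1/2$.

Draw the record of $b_t^{(1)}$ with respect to $p_t$, and let $e_t$ be the resulting estimate.

Set $\hat\ell_t(r)=2-r-\hat\psi_t(r)+r\,e_t(r)$.
}
\caption{Quantile Smoothing (QS) Mechanism\label{alg:qs}}
\end{algorithm}

Algorithm~\ref{alg:qs} puts the parts together. The training bids $b_t^{(1)},b_t^{(2)}$ are taken over all participants, admitted or not. The seller may publish the records and the sums $S_I$. If $\rho>1/2$ we instead make every round a test round and keep no data. Both theorems below are then immediate, so their proofs assume $\rho\le1/2$.

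We first state the revenue guarantee. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Revenue Guarantee]\label{thm:rev}
In any market with stationary competition, and for any strategies whose bids are almost surely within $\gamma$ of the values, the QS mechanism satisfies
\[
\reg\le\Big(4\gamma+78\sqrt{M^3s/\gamma}\Big)\,T .
\]
\end{theorem}

The next theorem shows that rational bidders use only such strategies.

\begin{theorem}[Incentive Guarantee]\label{thm:ic}
The QS mechanism is strictly $\gamma$-robust.
\end{theorem}

\begin{proof}
We clip the bidder's strategy one round at a time, from the last round to the first. At the step for round $t$, play before round $t$ is that of the original strategy. Condition on the whole realization of the market, on the bidders' seeds, and on the play before round $t$. This fixes the bids of round $t$. Suppose clipping changes her bid, and let $b<b'$ be the two bids being compared. Let $w_1\ge w_2$ be the two highest rival bids and $H$ the CDF of $p_t$. Put
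\[
A=H(\max\{b',w_1\})-H(\max\{b,w_1\}),\qquad B=\big|[b,b']\cap[w_2,w_1]\big|.
\]
These are the changes in $H(b_t^{(1)})$ and in $b_t^{(2)}$.

\emph{The current round.}
Use the same reserve, admissions and tie-breaking for both bids. Let $Q$ be the probability that $b'$ wins and $b$ does not. On this event the price lies in $[b,b']$, and otherwise the two bids give the same utility. The interval $[b,b']$ lies below $v-\gamma$ if clipping raises the bid, and above $v+\gamma$ if clipping lowers it. In either case clipping gains at least $\gamma Q$.

The event occurs in an ordinary round if the reserve lies in $(\max\{b,w_1\},\max\{b',w_1\}]$. It occurs in a test round if she is admitted, the top rival is not, and the reserve lies in $(b,b')\cap(w_2,w_1)$. Hence
\[
Q\ge(1-\rho)A+\frac{\rho B}{4}\ge\frac A2+\frac{\rho B}4 .
\]
Also $Q>0$, because a test round may admit her alone with a reserve in $(b,b')$.

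\emph{Later rounds.}
Her bid affects messages and later play only through the record of round $t$ and the vector $\big(Z_I+|I\cap[0,b_t^{(2)}]|\big)_I$. Here $Z$ is the noise of the current epoch, which is independent of everything we conditioned on. By Proposition~\ref{prop:record}(iii), the two records are at total variation distance at most $\eps MA$. The two vectors are shifts of $Z$ that differ by $MB$ in $\ell_1$ norm. By Lemma~\ref{lem:laplace}, they are at distance at most $MB/(2\lambda)$.

We can therefore couple the two continuations so that they coincide, including all reactions of all bidders, except with probability $\eps MA+MB/(2\lambda)$. Her later utility lies in $[-\tau,\tau]$. So clipping loses at most
\[
2\tau\Big(\eps MA+\frac{MB}{2\lambda}\Big)=\frac{\gamma A}4+\frac{\gamma\rho B}8\le\frac{\gamma Q}2 .
\]
The net gain is at least $\gamma Q/2>0$. Taking expectations and summing over the steps completes the proof.
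\end{proof}

\begin{corollary}\label{cor:main}
Run QS with $\gamma=\min\{1,Ms^{1/3}\}$ and stages of length at most $s^{2/3}T$. In every market with stationary competition, all profiles of undominated strategies satisfy
\[
\reg\le82\,M\,\tau^{1/3}T^{2/3}.
\]
The same bound holds in every Bayes--Nash equilibrium, for every such market in the support of the prior.
\end{corollary}

\begin{proof}
The bound is trivial if $Ms^{1/3}>1$. Otherwise $\rho=\gamma$ and $M\tau/\gamma=s^{2/3}T$. By Theorem~\ref{thm:ic}, undominated strategies bid within $\gamma$ of the values almost surely. So do equilibrium strategies, in each market of positive prior probability. Now apply Theorem~\ref{thm:rev}.
\end{proof}

\noindent\textbf{Remark.}
The participation limit is used only to bound a bidder's remaining utility by $\tau$. The results of this section therefore also cover bidders who appear in every round but have a discount factor in $(0,1-1/\tau]$.

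\section{Lower Bounds}\label{sec:lower}

In this section we show that neither the tradeoff nor the cube root can be improved. Both arguments use the same distributions.

Let $1/\Delta$ be a positive multiple of $8$. Put $x_k=\frac12+k\Delta$ for $0\le k\le1/(2\Delta)$, and $R=\frac12-\frac{\Delta}{10}\ge\frac25$. Define $D_0$ on these points by
\[
\PP(v\ge x_0)=1,\qquad \PP(v\ge x_k)=R/x_k\quad(k\ge1).
\]
The reserve $1/2$ earns $1/2$, and every higher reserve earns at most $R$. The value $1$ has probability $R$. Let $\mathcal K=\{k:\frac34<x_k\le\frac78\}$, a set of size $1/(8\Delta)$. For $k\in\mathcal K$, we obtain $D_k$ by drawing a \emph{base value} from $D_0$ and raising it to $x_k$ if it equals $x_{k-1}$. This happens with probability
\[
f_k=\frac{R\Delta}{x_{k-1}x_k}\le\Delta.
\]
Under $D_k$ the reserve $x_k$ earns $Rx_k/x_{k-1}\ge R+R\Delta\ge\frac12+\frac{3\Delta}{10}$.

To collect this small gain, the seller must raise the reserve by a constant. The next lemma, proved in Appendix~\ref{app:lower}, states this in terms of the utility $(1-r)_+$ of a bidder with value $1$.

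\begin{lemma}\label{lem:regret}
Let $k\in\mathcal K$. Consider play in two single-bidder markets, each with $T'$ fixed nonempty rounds, in which every base value has law $D_0$ and is independent of the reserve of its round. In the first market, values equal base values. In the second, $x_{k-1}$ is raised to $x_k$. Suppose nobody pays more than her value, except possibly in rounds where the value was raised. Let $\Phi_0$ and $\Phi_k$ be the averages of $\E(1-r_t)_+$ over the nonempty rounds of the two markets. If $\Phi_k\ge\Phi_0-\frac1{80}$, then $\reg\ge\Delta T'/84$ in one of them.
\end{lemma}

We place the bump where the seller rarely sets its reserve. Let $h_k$ be the average of $\PP(x_{k-1}\le r_t\le x_k)$ over the nonempty rounds of the first market. Since $\sum_{k\in\mathcal K}h_k\le2$,
\begin{equation}\label{eq:cell}
h_k\le16\Delta\quad\text{for some }k\in\mathcal K.
\end{equation}
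We then pass from $D_0$ to $D_k$ one round at a time, \emph{starting from the last round}. In this order, the bidder whose value changes always faces a seller that has seen no sign of the bump. By \eqref{eq:cell}, hiding it costs her very little.

\subsection{The Tradeoff between Revenue and Shading}

\begin{theorem}[Optimal Tradeoff]\label{thm:tradeoff}
There is an absolute constant $c>0$ such that the following holds for all $2\le\tau\le T$ and $0<\gamma\le1/8$. Every $\gamma$-robust policy, with any number of stages, has
\[
\reg\ge c\,T\min\{1,\sqrt{s/\gamma}\}
\]
in some single-bidder market with i.i.d.\ values and truthful bids.
\end{theorem}

\begin{proof}
Let $\Delta$ be the largest admissible number with $\Delta\le\sqrt{s/\gamma}/80$. Consider $T$ truthful bidders who each appear once. Choose $k$ by \eqref{eq:cell} for i.i.d.\ values from $D_0$. In hybrid $j\in\{1,\dots,T+1\}$, values are independent, with law $D_0$ before round $j$ and law $D_k$ from round $j$ on. Fix $j\le T$, and let $G(b)$ be the expectation of $\sum_{t>j}(1-r_t)_+$ in hybrid $j$ when the bid of round $j$ is replaced by $b$.

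We bound the decrease of $G$ by applying robustness in an auxiliary market. Modify hybrid $j$ so that the bidder of round $j$ has a fixed value $v$. Draw an independent uniformly random set $U$ of $\tau-1$ rounds, and make her also the participant in every round $t\in U$ with $t>j$ and value $1$. Suppose she bids $b$ in round $j$ and all other bids, including her own, are truthful. The seller cannot see who bids, so her expected utility is
\[
\E\big[(v-r_j)\1\{r_j\le b\}\big]+\kappa\,G(b),\qquad \kappa=\frac{R(\tau-1)}T\ge\frac s5 .
\]
For $x_{k-1}\le b<b'\le x_k$, take $v=b'+\gamma\le1$. Clipping turns $b$ into $b'$ and leaves her other bids unchanged. Hence
\[
\kappa\big(G(b')-G(b)\big)\ge-(\gamma+b'-b)\,\PP(b<r_j\le b').
\]
Sum this over a partition of $[x_{k-1},x_k]$ and let the mesh tend to zero. We obtain
\[
G(x_k)-G(x_{k-1})\ge-\frac{5\gamma}{s}\,\PP(x_{k-1}\le r_j\le x_k),
\]
where $r_j$ has the same law as when all values come from $D_0$.

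The expectation of $\sum_t(1-r_t)_+$ in hybrid $j$, minus that in hybrid $j+1$, equals $f_k\big(G(x_k)-G(x_{k-1})\big)$. Summing over $j$ and dividing by $T$ gives
\[
\Phi_k-\Phi_0\ge-\frac{5\gamma}{s}f_kh_k\ge-\frac{80\gamma\Delta^2}{s}\ge-\frac1{80}.
\]
Lemma~\ref{lem:regret} completes the proof, since $\Delta\ge\min\{1/8,\sqrt{s/\gamma}/160\}$.
\end{proof}

\noindent\textbf{Remark.}
For $\gamma\le\min\{1/8,s^{1/3}\}$, Theorems~\ref{thm:rev} and~\ref{thm:tradeoff} agree up to a factor $O(M^{3/2})$. A larger tolerance cannot give a better guarantee against all bids within that tolerance, because bidders with value $1$ who bid $1-\gamma$ already cause regret $\gamma T$.

\subsection{Arbitrary Policies in Equilibrium}

A policy need not be robust. It could invite large misreports and decode them, or let bidders identify themselves through their bids and reward those who reveal information. The next theorem covers these possibilities.

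\begin{theorem}[Equilibrium Lower Bound]\label{thm:eq}
There are absolute constants $c,C>0$ such that the following holds whenever $C\ln T\le\tau\le T/C$. Fix a division of the rounds into at most $s^{-4/3}$ stages. There is a prior on finitely many single-bidder markets such that, for every policy with these stages and every Bayes--Nash equilibrium,
\[
\reg\ge c\,\tau^{1/3}T^{2/3}
\]
in some market in the support. If $\tau\le T^{1/4}$, then $s^{-4/3}\ge T$ and the bound applies to all policies.
\end{theorem}

\begin{proof}
\emph{The markets.}
Let $L=\max\{1,\lfloor s^{4/3}T/2\rfloor\}\le\tau$. Cut each stage into \emph{bundles} of $L$ consecutive rounds, leaving fewer than $L$ of its rounds empty. The number $n$ of bundles satisfies
\[
\frac T{2L}\le n\le\frac TL\le4s^{-4/3}.
\]
Each bundle will go to one bidder, who has the same value in all its rounds. Let $N=\lceil12/s\rceil\le13/s$, and let $\Delta$ be the largest admissible number with $\Delta\le s^{1/3}/50$. Each bundle independently receives a base value from $D_0$ and a uniform label in $\{1,\dots,N\}$.

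Fix $k\in\mathcal K$. A bundle is a \emph{candidate} if its base value is $x_{k-1}$. Its \emph{rank} is its position in the sequence of all candidates. For $1\le J\le n+1$, market $(k,J)$ assigns the bundles as follows.
\begin{itemize}
\item A candidate bundle $j\ge J$ goes to the \emph{returning bidder} $(k,j)$, with value $x_k$. She also receives, with value $1$, each later bundle whose base value is $1$ and whose label equals the rank of $j$, until she has $\lfloor sn\rfloor$ bundles in all.
\item Any other bundle $t$ goes to the \emph{one-time bidder} $t$, with its base value.
\end{itemize}
No bidder has more than $\tau$ rounds. Bidders learn their own participation and values as they occur, and receive no other signals. Market $(k,n+1)$ is the same for every $k$, and we call it market $0$.

Let $\mathcal E$ be the event that there are more than $N$ candidates or that some label occurs more than $sn/2$ times. A binomial variable $X$ satisfies $\PP(X\ge y)\le2^{-y}$ for $y\ge6\,\E X$. Since $6n\Delta\le N$ and $6n/N\le sn/2$, we get $\PP(\mathcal E)\le2^{-N}+N2^{-sn/2}$. If $L=1$ then $sn=\tau\ge C\ln(1/s)$, and otherwise $sn\ge s^{-1/3}$. For $C$ large enough it follows that
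\begin{equation}\label{eq:rare}
sn\ge2\qquad\text{and}\qquad n\,\PP(\mathcal E)\le s^2 .
\end{equation}

\emph{The prior.}
Give weight $1$ to market $0$ and weight $\Lambda^J$ to each market $(k,J)$ with $J\le n$, where $\Lambda=1+2n/s^2$, and normalize. Every equilibrium has two properties.
\begin{enumerate}[label=(\alph*)]
\item In every market, a one-time bidder with value $v$ almost surely gets utility $(v-r)_+$ in each of her rounds, where $r$ is the reserve of that round.
\item In market $(k,j)$, no deviation gains bidder $(k,j)$ more than $Ls^2$.
\end{enumerate}
For (a), a bundle lies within one stage, so a one-time bidder cannot affect her own reserves. Truthful bidding gives her $(v-r)_+$ in each round, and no bid gives more. For (b), bidder $(k,j)$ appears only in the markets $(k,J)$ with $J\le j$, and a deviation loses her at most $2nL$ in each. Its gain in market $(k,j)$ is therefore at most $2nL\sum_{i\ge1}\Lambda^{-i}=Ls^2$. The rest of the proof uses only (a) and (b).

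\emph{One step.}
Choose $k$ by \eqref{eq:cell} for market $0$, and fix $j\le n$. Let $\phi_t$ be the average of $(1-r)_+$ over the rounds of bundle $t$. Define
\[
Y=\1\{j\text{ is a candidate}\}\sum_{t>j}\phi_t .
\]
Write $\E_J$ for expectation under equilibrium play in market $(k,J)$. Markets $(k,j)$ and $(k,j+1)$ coincide when $j$ is not a candidate, and their reserves coincide up to and including bundle $j$. Thus
\begin{equation}\label{eq:step}
\E_j\sum_t\phi_t-\E_{j+1}\sum_t\phi_t=\E_jY-\E_{j+1}Y .
\end{equation}

Suppose $j$ is a candidate. Call a bundle $t>j$ \emph{marked} if its base value is $1$ and its label is the smaller of $N$ and the rank of $j$. Given the earlier bundles and $\phi_t$, this has probability $R/N$. Every later bundle of bidder $(k,j)$ is marked, and outside $\mathcal E$ she receives all marked bundles. Let $Lu$ be the expected utility that truthful bidding would give her in bundle $j$, counted as zero when $j$ is not a candidate. No bid does better in its own round than the truthful one. So her equilibrium utility in market $(k,j)$, divided by $L$, is at most
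\begin{equation}\label{eq:onpath}
u+\frac RN\,\E_jY .
\end{equation}

Now let her deviate. In bundle $j$ she plays the strategy of one-time bidder $j$ with value $x_{k-1}$. In each later bundle $t$ that she receives, she plays the strategy of one-time bidder $t$ with value $1$. She has all the information these strategies use. The base values, labels, bids and reserves then have exactly the joint law that they have in market $(k,j+1)$.

By (a), she now earns $L\phi_t$ in each of her later bundles. Also by (a), in bundle $j$ she wins when $r<x_{k-1}$ and loses when $r>x_{k-1}$. Compared with truthful bidding, this costs at most $\Delta\,\1\{x_{k-1}\le r\le x_k\}$ per round. The reserves of bundle $j$ are independent of its base value and have the same law as in market $0$. Let $h_{k,j}$ be the average of $\PP(x_{k-1}\le r\le x_k)$ over these reserves. Her utility from the deviation, divided by $L$, is at least
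\begin{equation}\label{eq:offpath}
u-f_k\Delta h_{k,j}+\frac RN\,\E_{j+1}Y-n\,\PP(\mathcal E).
\end{equation}
Combining (b) with \eqref{eq:rare}, \eqref{eq:onpath} and \eqref{eq:offpath} gives
\[
\E_jY-\E_{j+1}Y\ge-\frac NR\big(\Delta^2h_{k,j}+2s^2\big).
\]

\emph{Summing the steps.}
Sum \eqref{eq:step} over $j$ and divide by $n$. The average of $h_{k,j}$ is $h_k\le16\Delta$, and $N/R\le33/s$. For market $0$ and market $(k,1)$ we obtain
\[
\Phi_k-\Phi_0\ge-\frac{33}s\big(16\Delta^3+2s^2\big)\ge-\frac{528}{50^3}-66s\ge-\frac1{80},
\]
again for $C$ large enough. Outside the candidate bundles of market $(k,1)$ nobody pays more than her value, by (a) and because bids are at most $1$. Lemma~\ref{lem:regret} applies with $T'=nL\ge T/2$. Since $\Delta\ge s^{1/3}/100$, the theorem follows.
\end{proof}

\noindent\textbf{Remark.}
The bound does not rest on the existence of exact equilibria. Every policy admits strategies satisfying (a) and (b). Let the one-time bidders be truthful. Then, for $j=n,\dots,1$, let bidder $(k,j)$ choose a nearly best response in market $(k,j)$, where the only other returning bidders are later ones. Note also that the theorem concerns the worst market in the support, as Corollary~\ref{cor:main} does. That market may have very small prior probability.

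Finally, we record that the cube root is a cost of anonymity. The following bound uses the familiar idea of leaving out a bidder's own bids. Its proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:personal}
Suppose the seller learns who the participant is before setting each reserve. For any stages of length at most $\tau$, there is a policy under which, in every single-bidder market, truthful bidding is an equilibrium and has $\reg\le5\sqrt{M\tau T}$.
\end{proposition}

\section{Conclusion}

Smoothing the training bids reaches the optimal tradeoff between revenue and shading, up to logarithmic factors, when it is done on the quantile scale and at all bandwidths at once. Under the conditions of Corollary~\ref{cor:main} and Theorem~\ref{thm:eq}, patient bidders with share $s$ cost an anonymous seller $\tilde\Theta(s^{1/3})$ per auction in the worst case. In single-bidder markets, personalized reserves lose only $\tilde O(s^{1/2})$.

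Besides the logarithmic gap, three cases remain open. For $\tau>T^{1/4}$, our equilibrium bound does not cover policies with more than $s^{-4/3}$ stages, although Theorem~\ref{thm:tradeoff} covers the robust ones. Our upper bound does not cover second-highest values that change arbitrarily over time. And we have not determined the optimal regret on average over the bidders' prior.

\appendix

\section{Auxiliary Lemmas}

Both lemmas are standard. We include their short proofs.

\begin{lemma}[Exponential Weights]\label{lem:hedge}
Let $z_1,z_2,\dots$ be finitely many nonnegative functions on $P$, and let $q_i(r)\propto\exp(-\eta\sum_{i'<i}z_{i'}(r))$ for some $\eta>0$. Then for every $r\in P$,
\[
\sum_i\ip{q_i}{z_i}-\sum_iz_i(r)\le\frac{\ln K}\eta+\frac\eta2\sum_i\ip{q_i}{z_i^2}.
\]
\end{lemma}

\begin{proof}
Let $W_i=\sum_r\exp(-\eta\sum_{i'<i}z_{i'}(r))$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\ln(W_{i+1}/W_i)\le-\eta\ip{q_i}{z_i}+\frac{\eta^2}2\ip{q_i}{z_i^2}$. Sum over $i$, use $W_1=K$, and bound the final $W$ from below by its term for $r$.
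\end{proof}

\begin{lemma}[Laplace Noise]\label{lem:laplace}
Let $Z$ have independent Laplace coordinates of scale $\lambda$. For any vector $a$, the total variation distance between $Z$ and $Z+a$ is at most $\|a\|_1/(2\lambda)$. If each of $X_1,\dots,X_K$ is a sum of at most $M$ distinct coordinates of $Z$, where $K=2^{M-1}$, then $\E\max_i|X_i|\le2M\lambda$.
\end{lemma}

\begin{proof}
In one coordinate the distance is $1-e^{-|a|/(2\lambda)}\le|a|/(2\lambda)$, and total variation is subadditive over independent coordinates. Next, $\E\exp(\pm X_i/(2\lambda))\le(4/3)^M$. By Jensen's inequality,
\[
\E\max_i|X_i|\le2\lambda\ln\big(2K(4/3)^M\big)=2M\lambda\ln(8/3)\le2M\lambda.\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:rev}}

\begin{proof}
We use the following consequences of \eqref{eq:params} and $\gamma\le1$:
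\[
\frac1K\le s\le\rho,\qquad M\sqrt T\le\rho T,\qquad M^2\lambda=8\rho T,\qquad \frac M\eps=\frac{8\rho^2T}M .
\]

\emph{Step 1: the second-highest bid.}
By stationary competition the variables $v_t^{(2)}$ are i.i.d. Let $\psi(r)=\E(v_t^{(2)}-r)_+$ and $\delta_t=\E\max_{r\in P}|\hat\psi_t(r)-\psi(r)|$. Suppose $\hat\psi_t$ comes from an epoch with $n$ rounds. Before truncation, it is the average of $(b_u^{(2)}-r)_+$ over that epoch, plus noise. Truncation cannot increase the error, which has three parts.
\begin{itemize}
\item Replacing bids by values changes the average by at most $\gamma$.
\item The average of $(v_u^{(2)}-r)_+$ differs from $\psi(r)$ by at most $\int_0^1|\hat F(x)-F(x)|\,dx$, where $\hat F$ and $F$ are the empirical and true CDFs of $v^{(2)}$. This has expectation at most $1/(2\sqrt n)$.
\item By Lemma~\ref{lem:laplace}, the noise contributes at most $2M\lambda/n$ in expectation.
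\end{itemize}
The estimate is used for at most $2n$ rounds, and there are at most $M$ epochs. In the first epoch $\delta_t\le1$. Therefore
\begin{equation}\label{eq:delta}
\sum_t\delta_t\le\tau+\gamma T+M\sqrt T+4M^2\lambda\le(\gamma+34\rho)T .
\end{equation}

\emph{Step 2: exponential weights.}
Put $g_t(r)=r\,\1\{b_t^{(1)}\ge r\}+\hat\psi_t(r)$. Let $\bar\ell_t$ be the conditional expectation of $\hat\ell_t$ given all play up to and including the bids of round $t$. We have $\hat\ell_t\ge0$, and Proposition~\ref{prop:record}(i) gives
\begin{equation}\label{eq:bias}
0\le\bar\ell_t(r)\le2-g_t(r)\le 2,\qquad \ip{p_t}{\bar\ell_t}\ge2-\ip{p_t}{g_t}-\frac1K .
\end{equation}
Consider a stage of length $L\le M\tau/\gamma=1/(8\eps)$, with distribution $p$ and total loss $z=\sum_t\hat\ell_t$. The distribution $p$ is fixed at the start of the stage, and the terms $\hat\ell_t-\bar\ell_t$ are martingale differences. By Proposition~\ref{prop:record}(ii),
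\[
\E\ip{p}{z^2}\le2(2L)^2+2\sum_t\E\ip{p}{e_t^2}\le L\Big(8L+\frac{2M}\eps\Big)\le\frac{3ML}\eps .
\]
Apply Lemma~\ref{lem:hedge} to the stage losses, take expectations, and use \eqref{eq:bias}. For every $r\in P$,
\begin{equation}\label{eq:learn}
\E\sum_tg_t(r)-\E\sum_t\ip{p_t}{g_t}\le\frac M\eta+\frac{3\eta MT}{2\eps}+\frac TK\le4\rho T+3\rho T+\rho T=8\rho T .
\end{equation}
This step allows the bids to depend on the past in any way.

\emph{Step 3: revenue.}
The reserve is drawn independently of the current bids, and test rounds have probability $\rho$. So the expected payment in round $t$ is at least $\E\ip{p_t}{\rev(\cdot\,;b_t)}-\rho$. Stationary competition makes $v_t^{(2)}$ independent of $p_t$, and $b_t^{(2)}\ge v_t^{(2)}-\gamma$. By \eqref{eq:rev}, the expected payment is thus at least
\[
\E\ip{p_t}{g_t}-\delta_t-\gamma-\rho .
\]
Fix $r^*\in[0,1]$ and let $r$ be the largest point of $P$ that is at most $(r^*-\gamma)_+$. Then $r\ge r^*-\gamma-1/K$ and $\psi(r)\ge\psi(r^*)$. Moreover $v_t^{(1)}\ge r^*$ implies $b_t^{(1)}\ge r$. Hence
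\[
\E g_t(r)\ge\E\,\rev(r^*;v_t)-\delta_t-\gamma-\rho .
\]
Combining the last two displays with \eqref{eq:delta} and \eqref{eq:learn},
\[
\reg\le8\rho T+2(\gamma+34\rho)T+2(\gamma+\rho)T=(4\gamma+78\rho)T .\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:regret}}

\begin{proof}
Let $r$ be the reserve of a uniformly random nonempty round. In the first market put $\beta_0=\PP(r>\frac12)$. In the second put $\alpha=\E(\frac12-r)_+$ and $\beta=\PP(r>\frac34)$. Let $a_0$ and $a_k$ be the two regrets divided by $T'$.

In the first market no reserve earns more than $1/2$, and a reserve above $1/2$ earns at most $R$. So $a_0\ge\beta_0\Delta/10$.

In the second market, the rounds with a raised value add at most $f_k\1\{r>x_{k-1}\}$ to the truthful revenue of reserve $r$ under $D_0$. Reserve $r$ therefore earns at most $\min\{r,\frac12\}+\Delta\1\{r>\frac34\}$. Comparing with the reserve $x_k$ gives
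\[
a_k\ge\frac{3\Delta}{10}+\alpha-\Delta\beta .
\]
For every $r$ we have
\[
\tfrac12\1\{r\le\tfrac12\}\le(1-r)_+\le\tfrac12+(\tfrac12-r)_+-\tfrac14\1\{r>\tfrac34\}.
\]
The hypothesis $\Phi_k\ge\Phi_0-\frac1{80}$ thus implies $\beta\le4\alpha+2\beta_0+\frac1{20}$. Since $4\Delta\le1$,
\[
a_k\ge\frac\Delta4+(1-4\Delta)\alpha-2\Delta\beta_0\ge\frac\Delta4-20a_0 .
\]
It follows that $\max\{a_0,a_k\}\ge\Delta/84$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:personal}}

\begin{proof}
Use exponential weights on $P$ with losses $1-\rev(r;b_t)$ and rate $\eta'=\sqrt{M/(\tau T)}$. When pricing a bidder, omit her own earlier rounds and the rounds of the current stage. If the others are truthful, her bids never affect her reserves, so truthful bidding is a best response.

At most $2\tau$ rounds are omitted. Each reserve therefore has at least $e^{-2\eta'\tau}$ times the probability it would have with no omissions, which costs at most $2\eta'\tau$ per round. Rounding the best reserve down to $P$ costs at most $T/K\le\tau$ in total. By Lemma~\ref{lem:hedge},
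\[
\reg\le\tau+\frac M{\eta'}+\frac{\eta'T}2+2\eta'\tau T\le5\sqrt{M\tau T}.\qedhere
\]
\end{proof}

\end{document}
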